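# Exact Privacy Thresholds for Multivariate Randomized Response Under Priors of Bounded Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chai and Nayak showed that a randomized response (RR) procedure keeps every intruder's posterior probabilities below a given function $h$ of the prior probabilities exactly when its parity is at most a constant $B(h)$. We extend this theorem to $d$ categorical variables and to intruders whose priors lie within a density ratio $\kappa$ of independence. Every property of the respondent, however it combines the variables, is protected. We find the exact largest posterior probability of a property with a given prior probability, over all such priors and all procedures whose likelihoods change by at most a factor $\gamma$ when one variable changes. This gives an explicit threshold $B_{d,\kappa}(h)$ for $\gamma$. The threshold is sufficient for every procedure. It is also necessary for a class that includes all procedures randomizing the variables separately with a common parity. The case $d=1$ is the earlier theorem. For $\rho_1$-to-$\rho_2$ privacy with fixed $\rho_1,\rho_2$, the logarithm of the threshold has order $[d\min\{d,1+\log\kappa\}]^{-1/2}$, compared with $1/d$ for unrestricted priors. For $\kappa=1$ the threshold is a ratio of $F$ quantiles.

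**Key words and Phrases:** Bayes factor; density ratio class; differential privacy; parity; privacy breach; symmetrization.

## 1. Introduction

In a randomized response (RR) survey, introduced by Warner (1965), a respondent with true value $X$ reports a randomly perturbed value $Z$. One way to judge the protection is to ask how far $Z$ can move an intruder's opinion about the respondent. Evfimievski et al. (2003) and Nayak et al. (2015) gave criteria of this kind, and Chai and Nayak (2017) found their general form, which we now recall.

Let $X$ take values in a finite set $\mathcal S_X$. An RR procedure $P$ has finitely many responses $z$, with likelihoods $f_z(x)=P(Z=z\mid X=x)$, which we assume to be positive. Its *parity* is
$$\eta(P)=\max_{z,x,x'}f_z(x)/f_z(x').$$
An intruder is described by a prior $\alpha$ on $\mathcal S_X$, and a property by a set $Q\subseteq\mathcal S_X$. We write $P_\alpha(Q)$ and $P_\alpha(Q|z)$ for the prior and posterior probabilities of $Q$, and $o(p)=p/(1-p)$ for odds.

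**Definition 1.1.** (Chai and Nayak, 2017) *Let $h:[0,1]\to[0,1]$ satisfy $h(p)\ge p$. A procedure provides canonical strict information privacy with respect to $h$, or $h$-CSIP, if*
$$P_\alpha(Q|z)\le h(P_\alpha(Q))\tag{1.1}$$
*for all $z$, $\alpha$ and $Q$ with $0<P_\alpha(Q)<1$.*

Lower bounds on the posterior are covered by passing to $Q^c$. For example, $\rho_1$-to-$\rho_2$ privacy forbids a probability to move from below $\rho_1$ to above $\rho_2$, or the reverse. Similarly, $\beta$-factor privacy keeps the ratio of posterior to prior in $[1/\beta,\beta]$.

**Theorem 1.1.** (Chai and Nayak, 2017, Theorem 3.1) *A procedure $P$ provides $h$-CSIP if and only if $\eta(P)\le B(h)$, where*
$$B(h)=\inf_{0<p<1,\ h(p)<1}\frac{o(h(p))}{o(p)}.$$

Surveys usually ask several questions. If $d$ answers are randomized separately, each with parity $\gamma$, then $\eta(P)=\gamma^d$, and Theorem 1.1 requires $\gamma\le B(h)^{1/d}$. This severe requirement comes from an intruder who is sure that the respondent has one of two answer patterns differing in every question. In that intruder's view, any one answer determines all the others. It is natural to ask what the right requirement is when an intruder's beliefs involve less dependence. We give an exact answer for every $h$, every $d$ and every bound $\kappa$ on the dependence, in the density ratio sense of Section 2.

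Restricting the class of priors is a familiar idea; see Kifer and Machanavajjhala (2014). Ghosh and Kleinberg (2017) studied dependent priors for properties of a single variable. For properties of many variables, the closest results that we know concern independent priors.

Dwork et al. (2015) used a concentration inequality to bound the information that a differentially private output gives about independent inputs. Their bound reveals the scale $\sqrt d\,\log\gamma$, but it is not exact. Steinke et al. (2023) and Swanberg et al. (2025, Theorem 3.2) bounded the posterior probability that at least a given number of the variables fall in specified sets. Swanberg et al. name criteria that do not decompose in this way as an open problem.

Dong et al. (2020, Theorem 3) solved the nonadaptive composition problem for bounded range mechanisms, and showed that equal Bernoulli parameters are extremal there. In our terms, their result gives the least concave majorant of the worst posterior probability when both the prior and the likelihood are products. A likelihood that is not a product leads instead to an adaptive composition, for which they showed that the bound can be strictly larger.

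Our main result, Theorem 3.1, gives the worst posterior probability itself. It allows arbitrary properties, likelihoods that are not products, and dependent priors. Section 2 formulates the criterion and Section 3 presents the characterization. Section 4 measures how much randomization is saved, and Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2. A Criterion for Several Variables

Let $X=(X_1,\ldots,X_d)$ and $\mathcal S_X=\mathcal S_1\times\cdots\times\mathcal S_d$, where each $\mathcal S_i$ is finite and has at least two elements. Two points are *neighbors* if they differ in exactly one coordinate.

**Definition 2.1.** *For $1\le\kappa<\infty$, let $\mathcal A_\kappa$ be the class of priors*
$$\alpha(x)\propto w(x)\,\mu_1(x_1)\cdots\mu_d(x_d),$$
*where the $\mu_i$ are arbitrary probability distributions and $1\le w(x)\le\kappa$. A procedure provides $h$-CSIP against $\mathcal A_\kappa$ if (1.1) holds for all $z$, all $\alpha\in\mathcal A_\kappa$ and all $Q$ with $0<P_\alpha(Q)<1$.*

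Thus $\mathcal A_1$ consists of the priors under which the variables are independent. In log-linear language, $\mathcal A_\kappa$ allows arbitrary main effects, together with interactions of any order whose sum has range at most $\log\kappa$. The intruder may know any of the answers exactly, and every strictly positive prior belongs to some $\mathcal A_\kappa$. When $d=1$, each $\mathcal A_\kappa$ contains all priors.

The class $\mathcal A_\kappa$ is a union of the density ratio classes of DeRobertis and Hartigan (1981). Bailie and Gong (2023) have used such classes to describe differential privacy.

**Definition 2.2.** *The item parity $\eta_*(P)$ is the maximum of $f_z(x)/f_z(x')$ over all responses $z$ and all neighbors $x,x'$.*

We have $\eta_*(P)\le\eta(P)\le\eta_*(P)^d$. The condition $\eta_*(P)\le e^\epsilon$ is $\epsilon$-differential privacy (Dwork et al., 2006), with one variable as the unit of change.

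**Definition 2.3.** *A procedure with item parity $\gamma$ is saturated if there are a response $z$ and two categories of each variable, labeled $0$ and $1$, such that $f_z(x)\propto\gamma^{x_1+\cdots+x_d}$ on $\{0,1\}^d$.*

When $d=1$, every procedure is saturated. For general $d$, suppose that the variables are randomized independently, each by a procedure of parity $\gamma$. For each variable, choose a response and two categories at which the ratio $\gamma$ is attained. These choices show that the combined procedure is saturated. Another example is the release of a sum of binary variables with two-sided geometric noise, truncated to $\{0,\ldots,d\}$, where one takes $z=d$.

## 3. Characterization of Privacy Under Bounded Dependence

Take integers $\ell_0,\ell,\ell_1$ with $1\le\ell\le d$ and $0\le\ell_0\le\ell\le\ell_1\le d+1$. Put $w_s=1$ for $\ell_0\le s<\ell_1$ and $w_s=\kappa$ otherwise, and define
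$$R(t)=\frac{\sum_{s=\ell}^{d}w_s\binom ds t^s}{\sum_{s=0}^{\ell-1}w_s\binom ds t^s},\qquad t>0.\tag{3.1}$$
Dividing the numerator and denominator by $t^\ell$ shows that $R$ is a strictly increasing bijection of $(0,\infty)$. Let $\mathcal R_{d,\kappa}$ be the family of these $O(d^3)$ functions. For $\gamma\ge1$ and $0<p<1$, define $H(p)=H_{d,\kappa,\gamma}(p)$ by
$$o(H(p))=\max_{R\in\mathcal R_{d,\kappa}}R\big(\gamma R^{-1}(o(p))\big),\tag{3.2}$$
and let
$$B_{d,\kappa}(h)=\min_{R\in\mathcal R_{d,\kappa}}\ \inf_{0<p<1,\ h(p)<1}\frac{R^{-1}(o(h(p)))}{R^{-1}(o(p))}.\tag{3.3}$$
An empty infimum is taken to be infinite.

The main difficulty is that the likelihood, the property and the prior all range over unstructured families. We reduce them by a symmetrization lemma.

Fix a finite set $\Lambda$ of labels and continuous functions $u,v:[0,d]\times\Lambda\to\mathbb R$. A *configuration of order* $n$, where $1\le n\le d$, consists of

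- a product probability distribution on a product $\Omega$ of $n$ finite sets;
- a function $g:\Omega\to[0,d]$ with *bounded differences*, meaning that $|g(x)-g(x')|\le1$ for neighbors;
- an arbitrary function $\lambda:\Omega\to\Lambda$.

It is *feasible* if $E\,u(g,\lambda)=0$, and its *value* is $E\,v(g,\lambda)$.

**Lemma 3.1.** *If feasible configurations exist, the supremum of their values is attained on $\{0,1\}^n$, for some $n\le d$, by a configuration of the following form. The coordinates are identically distributed, $(g,\lambda)$ depends only on $s=x_1+\cdots+x_n$, and $g$ is nondecreasing in $s$.*

**Lemma 3.2.** *Let $f>0$ satisfy $f(x)\le\gamma f(x')$ for all neighbors in $\mathcal S_X$. If $\alpha\in\mathcal A_\kappa$ and $P_\alpha(Q)=p\in(0,1)$, then*
$$E_\alpha(f1_Q)/E_\alpha(f)\le H_{d,\kappa,\gamma}(p).$$

Both lemmas are proved in the Appendix. They lead to our main result.

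**Theorem 3.1.** *Let $d\ge1$ and $1\le\kappa<\infty$. Let $P$ have item parity $\gamma$, and write $H=H_{d,\kappa,\gamma}$.*

*(a) For every response $z$, every $\alpha\in\mathcal A_\kappa$ and every $Q$ with $P_\alpha(Q)=p\in(0,1)$,*
$$1-H(1-p)\le P_\alpha(Q|z)\le H(p).$$
*If $P$ is saturated, each bound is attained for every $p$.*

*(b) For any $h$ as in Definition 1.1, $P$ provides $h$-CSIP against $\mathcal A_\kappa$ if*
$$\gamma\le B_{d,\kappa}(h).$$
*If $P$ is saturated, this condition is also necessary.*

*Proof.* Apply Lemma 3.2 with $f=f_z$ to $Q$ and to $Q^c$. This gives the bounds in (a).

Now let $P$ be saturated. Choose $R$ attaining the maximum in (3.2), and put $t=R^{-1}(o(p))$. On the set $\{0,1\}^d$ of Definition 2.3, let
$$\alpha(x)\propto w_st^s,\qquad Q=\{x:s\ge\ell\},\qquad\text{where } s=x_1+\cdots+x_d,\tag{3.4}$$
and let $\alpha$ vanish elsewhere. Then $\alpha\in\mathcal A_\kappa$. The prior odds of $Q$ are $R(t)=o(p)$, and its posterior odds given $z$ are $R(\gamma t)=o(H(p))$. So the upper bound is attained, and taking complements gives attainment of the lower bound.

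Since each $R$ is increasing, $H(p)\le h(p)$ holds for all $p\in(0,1)$ exactly when $\gamma\le B_{d,\kappa}(h)$. Hence (b) follows from (a). □

For $d=1$, every $R$ is a multiple of $t$, so $B_{1,\kappa}(h)=B(h)$ and part (b) is Theorem 1.1. For any $d$, saturated procedures exist at every $\gamma\ge 1$. Therefore no larger threshold on item parity can guarantee $h$-CSIP against $\mathcal A_\kappa$.

Part (a) also shows that all saturated procedures with the same item parity have the same breach boundaries, whatever the numbers of categories. If the demand is graded by the number of answers unknown to the intruder, we obtain an equivalence that needs no saturation.

**Corollary 3.1.** *Fix $\kappa$ and $\gamma\ge1$. A procedure has $\eta_*(P)\le\gamma$ if and only if, for each $j=1,\ldots,d$, (1.1) holds with $h=H_{j,\kappa,\gamma}$ for all priors in $\mathcal A_\kappa$ under which at least $d-j$ variables are degenerate.*

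*Proof.* If $\eta_*(P)\le\gamma$, fix $d-j$ degenerate variables and apply Lemma 3.2 to the rest. Conversely, take $j=1$, a prior supported on two neighbors $x,x'$, and $Q=\{x\}$. Response $z$ multiplies the odds of $Q$ by $f_z(x)/f_z(x')$, whereas $H_{1,\kappa,\gamma}$ multiplies odds by $\gamma$. □

At the two ends of the range of $\kappa$, the threshold takes simple forms.

**Corollary 3.2.** *(a) Let $F_\ell$ be the distribution function of the $F$ distribution with $2\ell$ and $2(d+1-\ell)$ degrees of freedom. Then*
$$H_{d,1,\gamma}(p)=\max_{1\le\ell\le d}F_\ell\big(\gamma F_\ell^{-1}(p)\big),\qquad B_{d,1}(h)=\min_{1\le\ell\le d}\ \inf_{0<p<1,\ h(p)<1}\frac{F_\ell^{-1}(h(p))}{F_\ell^{-1}(p)}.$$

*(b) We have $B_{d,\kappa}(h)\ge B(h)^{1/d}$, and $B_{d,\kappa}(h)\to B(h)^{1/d}$ as $\kappa\to\infty$.*

*Proof.* (a) When $\kappa=1$, $R(o(\theta))$ is the odds of the event $\{\mathrm{Bin}(d,\theta)\ge\ell\}$. This event has probability $P(U\le\theta)$, where $U\sim\mathrm{Beta}(\ell,d+1-\ell)$. Also, $o(U)$ is $\ell/(d+1-\ell)$ times a variable with distribution $F_\ell$. Thus $R^{-1}(o(p))$ is a constant multiple of $F_\ell^{-1}(p)$, and the constant cancels in (3.2) and (3.3).

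(b) The inequality follows from $R(\gamma t)\le\gamma^dR(t)$ for $\gamma\ge1$. For the limit, take $\ell_0=\ell=1$ and $\ell_1=d$. As $\kappa\to\infty$, $R(t)\to t^d$ and hence $R^{-1}(y)\to y^{1/d}$. So $\limsup B_{d,\kappa}(h)\le[o(h(p))/o(p)]^{1/d}$ for each $p$ with $h(p)<1$. □

## 4. Effects on Randomization and Data Utility

When all priors are allowed, $\rho_1$-to-$\rho_2$ privacy and $\beta$-factor privacy impose the same condition, with $\beta=o(\rho_2)/o(\rho_1)$. Against $\mathcal A_\kappa$ they behave quite differently. The $\beta$-factor criterion gains nothing from the restriction.

**Proposition 4.1.** *For any $\kappa$, a saturated procedure with item parity $\gamma$ provides $\beta$-factor privacy against $\mathcal A_\kappa$ if and only if $\gamma^d\le\beta$.*

*Proof.* Sufficiency follows from $\eta(P)\le\gamma^d$. For necessity, take independent Bernoulli($\theta$) variables on the set of Definition 2.3, and let $Q=\{(1,\ldots,1)\}$. The ratio of posterior to prior is $\gamma^d/(1-\theta+\gamma\theta)^d$, which tends to $\gamma^d$ as $\theta\to0$. □

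Now fix $0<\rho_1<\rho_2<1$. Upward breaches are excluded by taking $h(p)=\rho_2$ for $p<\rho_1$ and $h(p)=1$ otherwise. For this $h$, (3.3) becomes
$$\Gamma_{d,\kappa}=\min_{R\in\mathcal R_{d,\kappa}}\frac{R^{-1}(o(\rho_2))}{R^{-1}(o(\rho_1))}.\tag{4.1}$$
Downward breaches correspond to the pair $(1-\rho_2,1-\rho_1)$. They give the same constant, because $\mathcal R_{d,\kappa}$ is closed under the map $R(t)\mapsto1/R(1/t)$. Thus a saturated procedure provides $\rho_1$-to-$\rho_2$ privacy against $\mathcal A_\kappa$ exactly when $\gamma\le\Gamma_{d,\kappa}$.

**Theorem 4.1.** *Fix $0<\rho_1<\rho_2<1$, and let $\Phi$ be the standard normal distribution function.*

*(a) As $d\to\infty$,*
$$\sqrt d\,\log\Gamma_{d,1}\to2\,[\Phi^{-1}(\rho_2)-\Phi^{-1}(\rho_1)].$$

*(b) There are constants $c,C>0$, depending only on $\rho_1$ and $\rho_2$, such that for all $d\ge1$ and $\kappa\ge1$,*
$$\frac{c}{\sqrt{d\min\{d,1+\log\kappa\}}}\le\log\Gamma_{d,\kappa}\le\frac{C}{\sqrt{d\min\{d,1+\log\kappa\}}}.$$

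The proof is in the Appendix. By part (b), the order $1/d$ required by Theorem 1.1 is needed only when $\kappa$ is exponentially large in $d$.

For an illustration, take $\rho_1=0.1$ and $\rho_2=0.9$. The largest permissible common parities for separate randomization, rounded, are as follows.

| $d$ | 1 | 3 | 5 | 9 |
|---|---|---|---|---|
| All priors: $81^{1/d}$ | 81 | 4.33 | 2.41 | 1.63 |
| Independent priors: $\Gamma_{d,1}$ | 81 | 16.9 | 9.33 | 5.39 |

Warner's procedure with parity $\gamma$ adds $\gamma/(\gamma-1)^2$, divided by the sample size, to the variance of the usual unbiased estimate of a proportion. For nine binary questions, this factor falls from about $4.1$ to about $0.28$. For general $d$, Theorem 4.1 shows that its order falls from $d^2$ to $d\min\{d,1+\log\kappa\}$. These comparisons are among procedures that randomize each question separately.

## 5. Discussion

Theorem 3.1 identifies the worst case for a given item parity, prior probability and dependence bound. The intruder entertains two categories of each variable and asks whether at least $\ell$ of the variables take the categories favored by the response. Any permitted dependence is used to put extra weight on the two tails of that count. No other property, prior in $\mathcal A_\kappa$, or joint randomization with the same item parity gives a larger posterior probability.

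The result has two limitations. First, the guarantee concerns $\mathcal A_\kappa$, so $\kappa$ must be chosen with the subject matter in mind. Strongly related questions can be cross-classified into one variable, within which every prior is then allowed. Against priors outside the class, the bound $\eta(P)\le\gamma^d$ remains available.

Second, the threshold need not be necessary for a procedure that is not saturated. For example, a procedure that uses only one variable needs only $\gamma\le B(h)$. We have not found the exact boundary when the variables are given different parities, although Theorem 3.1 applies with the largest of them.

## 6. Appendix: Proofs

Call a configuration *monotone binary* if $\Omega=\{0,1\}^n$ and $g$ is nondecreasing in each coordinate. We first reduce to such configurations. This step combines two known devices: monotone rearrangement, akin to the compressions of discrete isoperimetry (see Bollobás and Leader, 1991), and the reduction to two-point marginals (see Owhadi et al., 2013). We then vary two coordinates at a time, an idea that goes back to Hoeffding's (1956) work on sums of Bernoulli variables.

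**Lemma 6.1.** *For each feasible configuration there is a feasible monotone binary configuration of the same order whose value is at least as large.*

*Proof.* We treat the coordinates in turn. Suppose that coordinates $1,\ldots,i-1$ are binary and that $g$ is nondecreasing in them. Let $\Omega_i$ and $\mu_i$ be the range and distribution of coordinate $i$.

For each value $y$ of the other coordinates, list the elements $\omega\in\Omega_i$ in nondecreasing order of $g(\omega,y)$. Assign them consecutive half-open subintervals of $[0,1)$ of lengths $\mu_i(\omega)$. For $t$ in the interval of $\omega$, put $(g^*,\lambda^*)(t,y)=(g,\lambda)(\omega,y)$. When $t$ is uniform, $(g^*,\lambda^*)$ has the same distribution as $(g,\lambda)$.

The function $g^*(\cdot,y)$ is nondecreasing and varies by at most $1$. It is the right-continuous quantile function of $g(\cdot,y)$ under $\mu_i$. Hence $g(\cdot,y)\le g(\cdot,y')+a$ implies $g^*(\cdot,y)\le g^*(\cdot,y')+a$. Taking $a=1$ and $a=0$ shows that bounded differences and the earlier monotonicities are preserved.

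The endpoints of all the intervals divide $[0,1)$ into finitely many ordered cells, which we take as the new $\Omega_i$. The constraint and the value are linear in the probabilities of these cells. The feasible probability vectors form a nonempty polytope whose vertices have at most two nonzero entries. Choose a vertex of largest value and keep the cells in its support, in their order. If there is only one, add a copy of it with probability zero. □

Next, consider a monotone binary configuration of order $n\ge2$ and two of its coordinates, $i$ and $j$. For $ab\in\{00,10,01,11\}$, let $W_{ab}\in\mathbb R^2$ be the expectation of $(u,v)$ over the other coordinates when $(x_i,x_j)=(a,b)$. For a probability vector $\nu$ on these four symbols, put $W(\nu)=\sum\nu_{ab}W_{ab}$.

**Lemma 6.2.** *(a) If $\sqrt{\nu_{00}}+\sqrt{\nu_{11}}\le1$, then $W(\nu)=(Eu,Ev)$ for some configuration of order $n$.*

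*(b) If $\nu_{00}=0$ or $\nu_{11}=0$, then $W(\nu)=(Eu,Ev)$ for some configuration of order $n-1$.*

*Proof.* Let $y$ denote the other coordinates. Both $g(10,y)$ and $g(01,y)$ lie in $[g(00,y),g(00,y)+1]$. So, for fixed $y$, only the symbols $00$ and $11$ can give values of $g$ that differ by more than $1$.

For (b), replace the two coordinates by a single coordinate with distribution $\nu$ on the three remaining symbols.

For (a), assign the symbol $11$ to the square $[0,\sqrt{\nu_{11}})^2$ and the symbol $00$ to the square $[1-\sqrt{\nu_{00}},1)^2$. Divide the rest of $[0,1)^2$ into two finite unions of rectangles, of areas $\nu_{10}$ and $\nu_{01}$, and assign them $10$ and $01$. Replace $(x_i,x_j)$ by two independent uniform variables, and evaluate $(g,\lambda)$ at the symbol of the resulting point. No horizontal or vertical line meets both squares, so bounded differences hold. Only a finite grid is involved, so the new coordinates can be taken finite. □

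**Lemma 6.3.** *Let $W_{00},W_{10},W_{01},W_{11}\in\mathbb R^2$ and $N=(0,1)$. Let $\nu^*$ be the joint distribution of independent Bernoulli variables with parameters $\theta_1,\theta_2\in(0,1)$, and suppose that $W(\nu^*)=0$. Assume that*

*(i) the set $\mathcal K=\{W(\nu):\sqrt{\nu_{00}}+\sqrt{\nu_{11}}\le1\}$ contains no point $\delta N$ with $\delta>0$;*

*(ii) the set $\{W(\nu):\nu_{00}\nu_{11}=0\}$ contains no point $\delta N$ with $\delta\ge0$.*

*Then $\theta_1=\theta_2$ and $W_{10}=W_{01}$.*

*Proof.* Let $M$ be the average of $W_{10}$ and $W_{01}$ with weights proportional to $\nu^*_{10}$ and $\nu^*_{01}$. The origin is a convex combination of $W_{00},M,W_{11}$ with positive coefficients. By (ii), it lies on neither of the segments $[W_{00},M]$ and $[M,W_{11}]$. If the three points were collinear, these segments would cover their convex hull. So the points form a nondegenerate triangle $T$ with the origin in its interior.

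By the Cauchy–Schwarz inequality, $\sqrt{\nu^*_{00}}+\sqrt{\nu^*_{11}}\le1$, with equality only if $\theta_1=\theta_2$. If the inequality were strict, we could vary $\nu_{00}$ and $\nu_{11}$ freely near $\nu^*$ while keeping the ratio $\nu_{10}:\nu_{01}$ fixed. Then $\mathcal K$ would contain a neighborhood of the origin, contrary to (i). Hence $\theta_1=\theta_2=\theta$, say, and $M=(W_{10}+W_{01})/2$.

Consider the curve
$$J(t)=(1-t)^2W_{00}+2t(1-t)M+t^2W_{11}.$$
Since $J(\theta)=0$, we can write $J(\theta+\tau)=\tau A_1+\tau^2A_2$. The curve does not lie in a line, because $T$ is nondegenerate, so $A_1,A_2$ is a basis of $\mathbb R^2$. The points $W_{00}=J(0)$ and $W_{11}=J(1)$ have the positive $A_2$-coordinates $\theta^2$ and $(1-\theta)^2$. By (ii), the ray $\{\delta N:\delta\ge0\}$ must leave $T$ through the side $[W_{00},W_{11}]$. Therefore $N=N_1A_1+N_2A_2$ with $N_2>0$.

Suppose that $W_{10}-W_{01}=D_1A_1+D_2A_2\ne0$. For small $\tau$ and $\sigma$, put $t=\theta+\tau$ and
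$$\nu_{00}=(1-t)^2,\quad\nu_{10}=t(1-t)+\sigma,\quad\nu_{01}=t(1-t)-\sigma,\quad\nu_{11}=t^2.$$
Then $W(\nu)\in\mathcal K$, and $W(\nu)=\delta N$ provided that
$$\tau+\sigma D_1=\delta N_1,\qquad\tau^2+\sigma D_2=\delta N_2.$$
These equations have a small solution for all small $\delta>0$. If $D_2\ne0$, this follows from the inverse function theorem, since the Jacobian determinant at the origin is $D_2$. If $D_2=0$, then $D_1\ne0$, and we take $\tau=\sqrt{\delta N_2}$ and $\sigma=(\delta N_1-\tau)/D_1$. This contradicts (i). □

**Proof of Lemma 3.1.** Subtract a constant from $v$ so that the supremum is $0$. The feasible monotone binary configurations of each order form a compact set. So, by Lemma 6.1, the supremum is attained. Let $n$ be the least order at which it is attained, and let $\mathcal M$ be the nonempty compact set of feasible monotone binary configurations of order $n$ and value $0$. If $n=1$, any member of $\mathcal M$ has the required form. Suppose that $n\ge2$.

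In any member of $\mathcal M$, the Bernoulli parameters $\theta_i$ lie in $(0,1)$, since otherwise a coordinate could be deleted. Take any two coordinates $i,j$. Condition (i) of Lemma 6.3 holds by Lemma 6.2(a), because no feasible configuration has positive value. Condition (ii) holds by Lemma 6.2(b) and the minimality of $n$. Hence
$$\theta_i=\theta_j\quad\text{and}\quad W_{10}=W_{01}\qquad\text{for every member of }\mathcal M\text{ and all }i\ne j.\tag{6.1}$$

Identify $\Lambda$ with a set of integers, and order the pairs $(g,\lambda)$ lexicographically. Choose a member of $\mathcal M$ that maximizes $\sum_xg(x)$ and, subject to this, maximizes $\sum_x\lambda(x)$.

Fix $i\ne j$. For each $y$, exchange the pairs at $(10,y)$ and $(01,y)$ if necessary, so that the larger is at $(10,y)$. As $\theta_i=\theta_j$, the distribution of $(g,\lambda)$ is unchanged. The maximum and minimum of $g(10,\cdot)$ and $g(01,\cdot)$ are monotone in $y$ and have bounded differences in $y$. Their values at $y$ lie in both $[g(00,y),g(00,y)+1]$ and $[g(11,y)-1,g(11,y)]$. So the new configuration belongs to $\mathcal M$, and by (6.1) it has $W_{10}=W_{01}$.

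Now replace its pair at $(01,y)$ by its pair at $(10,y)$, for every $y$. This preserves monotonicity, bounded differences and both expectations, so it gives another member of $\mathcal M$. That member has a larger $\sum g$ than the chosen one, unless the chosen one satisfies $g(10,\cdot)=g(01,\cdot)$. In that case it has a larger $\sum\lambda$, unless also $\lambda(10,\cdot)=\lambda(01,\cdot)$. Thus the chosen configuration is invariant under every transposition of coordinates, and $(g,\lambda)$ depends only on $s$. □

**Proof of Lemma 3.2.** If $\gamma=1$, then $f$ is constant and $H(p)=p$. Let $\gamma>1$.

*Step 1: reduction to a binomial variable.* By a *system* we mean a product distribution on a product of at most $d$ finite sets, a real function $g$ with bounded differences, and functions $w$ and $\phi$ with values in $[1,\kappa]$ and $[0,1]$ respectively, such that $E[w(\phi-p)]=0$. Its *posterior* is
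$$E[w\phi\gamma^g]/E[w\gamma^g].$$
Adding a constant to $g$ has no effect, so we may assume that $0\le g\le d$. The setting of the lemma is a system with $g=\log_\gamma(f/\min f)$ and $\phi=1_Q$.

Let $q$ be the supremum of the posteriors of all systems. Their odds lie between $\gamma^{-d}o(p)$ and $\gamma^do(p)$, so $0<q<1$. We must show that $q\le H(p)$.

Any system can be converted into one with $w\in\{1,\kappa\}$, $\phi\in\{0,1\}$ and the same posterior. To do so, enlarge the first coordinate by an independent finite randomizer, which $g$ ignores. Use it to draw new values of $w$ and $\phi$, independently given $x$, with means $w(x)$ and $\phi(x)$.

Apply Lemma 3.1 with labels $(w,\phi)\in\{1,\kappa\}\times\{0,1\}$ and
$$u=w(\phi-p),\qquad v=w\gamma^g(\phi-q).$$
The value of a feasible configuration is $E[w\gamma^g]$ times the difference between its posterior and $q$. Since $1\le E[w\gamma^g]\le\kappa\gamma^d$, the supremum of the values is $0$. So $q$ is attained by a system with functions $g_S,w_S,\phi_S$ of $S\sim\mathrm{Bin}(n,\theta)$, where
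$$n\le d,\qquad0\le g_{s+1}-g_s\le1,\qquad w_s\in\{1,\kappa\},\qquad\phi_s\in\{0,1\}.$$
The constraint forces $\phi_S$ to be nonconstant, so $0<\theta<1$. Write $m_s=P(S=s)>0$.

*Step 2: the property and the likelihood.* Choose $\ell$ and $\psi$ such that $\psi_s=0$ for $s<\ell$, $0<\psi_\ell\le1$, $\psi_s=1$ for $s>\ell$, and $\sum m_sw_s(\psi_s-p)=0$. Put $r_s=\gamma^{g_s-g_\ell}$. Then
$$\sum_sm_sw_sr_s(\psi_s-\phi_s)=\sum_sm_sw_s(r_s-1)(\psi_s-\phi_s)\ge0,\tag{6.2}$$
because each term on the right is nonnegative. So replacing $\phi$ by $\psi$ does not decrease the posterior.

The posterior odds are now
$$\sum m_sw_sr_s\psi_s\Big/\sum m_sw_sr_s(1-\psi_s).$$
We have $r_s\le\gamma^{s-\ell}$ for $s>\ell$ and $r_s\ge\gamma^{s-\ell}$ for $s<\ell$. Replacing $g_s$ by $s$ therefore increases these odds strictly, unless $r_s=\gamma^{s-\ell}$ for all $s$.

Both replacements give systems, and $q$ is maximal. Hence $r_s=\gamma^{s-\ell}$ for all $s$, and equality holds in (6.2). It follows that $\phi_s=\psi_s$ for $s\ne\ell$, and the constraint then gives $\phi_\ell=\psi_\ell=1$. Thus we may take $g_s=s$, and $\phi_s=1\{s\ge\ell\}$ with $1\le\ell\le n$.

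*Step 3: the weights.* Suppose that $\ell\le s<s'$ and $w_s>w_{s'}$. For small $\delta>0$, decrease $w_s$ by $\delta/m_s$ and increase $w_{s'}$ by $\delta/m_{s'}$. This preserves the constraint and increases the numerator of the posterior odds, leaving the denominator fixed, which is impossible. So $w$ is nondecreasing on $\{\ell,\ldots,n\}$.

If $s<s'<\ell$ and $w_s<w_{s'}$, the opposite transfer decreases the denominator and leaves the numerator fixed. So $w$ is nonincreasing on $\{0,\ldots,\ell-1\}$. As $w_s\in\{1,\kappa\}$, the weights have the form used in (3.1), with $n$ in place of $d$.

*Step 4: all $d$ variables are used.* Put $u_S=w_S(\phi_S-p)$ and $v_S=w_S\gamma^S(\phi_S-q)$. Both have mean zero, and both have the sign of $S-\ell+\frac12$. Let $U_a$ and $V_a$ be their conditional means given $x_1=a$. By exchangeability,
$$\theta U_1=E[x_1u_S]=\frac1nE\big[(S-\ell+\tfrac12)u_S\big]>0.$$
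Hence $U_1>0>U_0$, and in the same way $V_1>0$.

Suppose that $n<d$. Add an independent Bernoulli coordinate $x_{n+1}$ with parameter $\theta'\in(0,1)$, $\theta'\ne\theta$. Put $g=S+x_{n+1}$ and keep the labels $(w_S,\phi_S)$. This is a feasible monotone binary configuration of value $0$. For the coordinates $1$ and $n+1$, its four points are $W_{ab}=(U_a,\gamma^bV_a)$.

The points $W_{10}$ and $W_{11}$ are distinct and have the same first coordinate, while $W_{00}$ has a different first coordinate. So the four points affinely span the plane. The joint distribution $\nu^*$ of $(x_1,x_{n+1})$ has positive entries, and $\sqrt{\nu^*_{00}}+\sqrt{\nu^*_{11}}<1$ because $\theta\ne\theta'$. By Lemma 6.2(a), every point near the origin is $(Eu,Ev)$ for a configuration of order $n+1$. Some feasible configuration therefore has positive value, a contradiction. Thus $n=d$.

Finally, let $R\in\mathcal R_{d,\kappa}$ correspond to these weights and this $\ell$, and put $t=o(\theta)$. Then $o(p)=R(t)$ and $o(q)=R(\gamma t)$. By (3.2), $q\le H(p)$. □

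**Proof of Theorem 4.1.** (a) Put $m=d+1-\ell$, and let $Y=\log G_\ell-\log G'_m$, where $G_\ell$ and $G'_m$ are independent standard gamma variables with shapes $\ell$ and $m$. Let $\Delta_{\ell,d}$ be the difference between the $\rho_2$ and $\rho_1$ quantiles of $Y$. By Corollary 3.2(a), $\log\Gamma_{d,1}=\min_\ell\Delta_{\ell,d}$.

If both $\ell$ and $m$ tend to infinity, the central limit theorem and the delta method show that $(Y-\log(\ell/m))/\sigma$ is asymptotically standard normal, where
$$\sigma^2=1/\ell+1/m\ge4/(d+1).$$
Hence $\Delta_{\ell,d}/\sigma\to\Phi^{-1}(\rho_2)-\Phi^{-1}(\rho_1)$.

If $\ell$ stays fixed as $d\to\infty$, then $Y+\log m$ converges in distribution to $\log G_\ell$. So $\Delta_{\ell,d}$ has a positive limit and $\sqrt d\,\Delta_{\ell,d}\to\infty$. The same holds if $m$ stays fixed.

Every sequence of minimizers has a subsequence of one of these types, which gives the lower bound on the limit. The choice $\ell=\lceil d/2\rceil$ gives the matching upper bound.

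(b) Write $\epsilon=\log\Gamma_{d,\kappa}>0$ and $K=o(\rho_2)/o(\rho_1)>1$. By (3.2) and (4.1), $H_{d,\kappa,e^\epsilon}(\rho_1)=\rho_2$. Let $S$ be the sum of the coordinates on $\{0,1\}^d$. Lemma 3.2 then gives
$$\frac{E_\alpha[e^{\epsilon S}\mid Q]}{E_\alpha[e^{\epsilon S}\mid Q^c]}\le K\qquad\text{whenever }\alpha\in\mathcal A_\kappa\text{ and }P_\alpha(Q)=\rho_1,\tag{6.3}$$
with equality for a pair $(\alpha,Q)$ of the form (3.4). We shall also use Hoeffding's (1963) bound: if $\mu$ is the law of $d$ independent Bernoulli($\theta$) variables and $D=S-d\theta$, then $E_\mu e^{tD}\le e^{t^2d/8}$ for all real $t$.

*Lower bound.* Take the pair giving equality in (6.3). Clearly $K\le e^{\epsilon d}$. Moreover, $\alpha\le\kappa\mu$ for some $\mu$ as above. Put
$$L_1=\log(\kappa/\rho_1),\qquad L_0=\log(\kappa/(1-\rho_1)).$$
Jensen's inequality, with $r=1+\sqrt{8L_1/(\epsilon^2d)}$, gives
$$\log E_\alpha[e^{\epsilon D}\mid Q]\le\frac1r\log E_\alpha[e^{r\epsilon D}\mid Q]\le\frac{L_1}r+\frac{r\epsilon^2d}8\le\epsilon\sqrt{dL_1/2}+\frac{\epsilon^2d}8.$$
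Similarly, with $t=\sqrt{8L_0/d}$,
$$-\log E_\alpha[e^{\epsilon D}\mid Q^c]\le\epsilon E_\alpha[-D\mid Q^c]\le\epsilon\Big(\frac{L_0}t+\frac{td}8\Big)=\epsilon\sqrt{dL_0/2}.$$
Put $y=\epsilon\sqrt{d(1+\log\kappa)}$. Adding the two bounds yields $\log K\le C_1y+y^2/8$, where $C_1$ depends only on $\rho_1$. So $y$ is bounded below by a positive constant. Together with $\epsilon\ge(\log K)/d$, this proves the lower bound.

*Upper bound.* Since $\mathcal R_{d,1}\subseteq\mathcal R_{d,\kappa}$, part (a) gives $\epsilon\le C_2/\sqrt d$ for all $d$ and $\kappa$. Put $\xi=\max\{o(\rho_1),1/o(\rho_1)\}$. If $\kappa<2\xi$, this bound already suffices. Otherwise let
$$m=\min\{d,\lfloor\log_2(\kappa/\xi)\rfloor\}.$$
Then $m\ge1$, and $m\ge c_1\min\{d,1+\log\kappa\}$ for some $c_1>0$ depending only on $\rho_1$. Let $n$ be the largest odd integer not exceeding $d/m$, so that $n\ge d/(3m)$.

Let $\mu$ be uniform on $\{0,1\}^d$. Choose $m$ disjoint blocks of $n$ variables, and let $Q$ be the event that every block has a majority of ones. Then $\mu(Q)=2^{-m}$. Define
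$$\alpha=\rho_1\,\mu(\cdot\mid Q)+(1-\rho_1)\,\mu(\cdot\mid Q^c).$$
The two values of $\alpha/\mu$ have ratio $o(\rho_1)(2^m-1)$, which lies in $[1/\kappa,\kappa]$. Hence $\alpha\in\mathcal A_\kappa$.

For $T=\mathrm{Bin}(n,\frac12)-n/2$, we have $ET^4\le3(ET^2)^2$. Hölder's inequality then gives $E|T|\ge(ET^2)^{3/2}/(ET^4)^{1/2}\ge\sqrt{n/12}$. With $D=S-d/2$, it follows that
$$E_\alpha[D\mid Q]=mE|T|\ge\sqrt{md}/6.$$
Also, since $\mu(Q^c)\ge1/2$,
$$E_\alpha[e^{\epsilon D}\mid Q^c]\le2e^{\epsilon^2d/8}\le2e^{C_2^2/8}.$$
By Jensen's inequality and (6.3),
$$\epsilon\sqrt{md}/6\le\log(2K)+C_2^2/8,$$
which proves the upper bound. □
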